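# Diversity Versus Locality in Sub-Nyquist SAR: A Kraft Inequality and the Limits of Binary Chipping Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how much diversity gain a sub-Nyquist synthetic aperture radar (SAR) can keep when its sparse targets lie near dense land. Suppose that a linear sampler takes $m$ samples in each of $J$ pulses. For every $r\le R$, it must recover any $k_r$ targets lying at least $2^r$ azimuth cells from land. We prove the Kraft inequality $\sum_r k_r2^{-r}\le m$, up to a factor that tends to one as the compression ratio and $2^R/J$ tend to zero, and we extend it to recovery with noise and leakage. In a separable SAR model without noise, an explicit sampler attains the bound with at most $R+1$ extra samples per pulse. Serving all distances at once therefore costs a logarithmic factor. In the same model we study quadrature compressive sampling with Nyquist-rate chips. When the compression ratio is small compared with the inverse logarithm of the data size, independent chipping sequences let land covering half the scene hide any ship. At compression ratios up to $1/2$, no binary chips on one mixer give any gain with zero leakage at distances up to $J/16$. A bank of binary mixers that hold their sequences for different times gives stable recovery with small leakage, within a polylogarithmic factor of the bound at constant duty cycle.

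**Keywords:** synthetic aperture radar; compressive sampling; diversity gain; local recovery; Kraft inequality

## 1. Introduction

A sub-Nyquist SAR compresses each echo before it is digitized. In quadrature compressive sampling (QuadCS) [2], the echo is mixed with a binary chipping sequence, filtered, and sampled at a low rate. Yang, Chen, Chen and Xi [1] proposed to draw a new sequence for every pulse. Their restricted isometry property (RIP) analysis credits this with a diversity gain equal to the number of pulses, and they conclude that it always lowers the recovery error.

For scenes that are sparse everywhere, the gain is essentially understood. The chaos bound of Krahmer, Mendelson and Rauhut [3] shows that independent modulated Fourier blocks need only $O(s\log^4N)$ samples in total for $s$ targets among $N$ cells [4]. Eftekhari et al. [5] compare independent and repeated subgaussian blocks. Only logarithmic factors remain to be gained in that setting.

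The marine scenes that motivate [1], however, contain land, and every sampler tested there performed poorly on the port scene. One would accept losing the land if the ships survived. With equal sequences they do survive, because different azimuth positions are not mixed. Independent sequences obtain their gain by mixing those positions, and so they spread the land as well. How many targets can a sampler recover at distance $W$ from land, when it is not told $W$ in advance?

We answer this question as follows.

- Independent sequences can lose every ship in the aperture (Theorem 1). No other choice of binary chips on one mixer combines a gain with zero leakage at distances up to $1/16$ of the aperture (Theorem 2).
- The target counts at different distances obey a Kraft inequality (Theorem 3), which is asymptotically sharp without noise (Theorem 4). The best gain available simultaneously at all distances $W\le2^R$ is about $2W/(R+2)$ (Corollary 1).
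- QuadCS approaches this limit stably, up to logarithmic factors, if the chips change at several rates (Theorem 5 and Corollary 2).

Theorem 3 holds for every sensing matrix. The other theorems use the separable model of Section 2.

Several earlier results are related. Davenport et al. [6] cancel interference by projection, which requires its dimension to be smaller than the number of samples. Here the land may have far more cells than there are samples. A trade-off at a single distance is analogous to the guard-space bound for burst errors [7]. Streaming codes serving two burst lengths are studied in [8], and a sum rule for unequal erasure protection appears in [9]. Our averaging over intervals follows the dimension/length profiles of Forney [10] and the entropy inequalities of Han [11]. The resultant argument in Theorem 2 adapts one of Polishchuk and Spielman [12], and the taper in Theorem 5 is due to Dolph [13]. Local decodability in the sense of [14] restricts which samples are read and is a different notion. To our knowledge, the multiscale inequality and the obstruction for binary chips are new.

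Section 2 gives the model. Section 3 treats one binary mixer, Section 4 the Kraft inequality, and Section 5 stable imaging. Section 6 concludes, and the proofs are in Appendix A.

### Notation

We write $n,m,J$ for the quantities $N_r,M_r,N_a$ of [1]. We put $N=nJ$, $M=mJ$, $\alpha=m/n$ and $\omega=e^{2\pi\mathrm i/J}$. Pulses and azimuth positions are indexed by $\mathbb Z_J$, with the cyclic distance. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\delta_s$ the restricted isometry constant, and $\sigma_k(x)_1$ the best $k$-term approximation error in $\ell_1$. Logarithms are natural unless marked.

## 2. Sub-Nyquist SAR Model and Local Recovery

### 2.1. Sub-Nyquist SAR

A scene is $x=(x_a)_{a\in\mathbb Z_J}$, where the *line* $x_a\in\mathbb C^n$ contains the range cells at azimuth position $a$. We use the separable case of the basis in [1]. Range migration is neglected, the range response is a unitary matrix $U$, and the azimuth response is the chirp $J^{-1/2}e^{\pi\mathrm i(l-a)^2/J}$ with $J$ even. As in [1], the entries of $U$ have modulus at most $(\xi n)^{-1/2}$, where $\xi$ is the duty cycle.

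We remove the unimodular factors that depend only on $l$ or only on $a$. A pulse-by-pulse sampler with $m\times n$ matrices $\Phi_l$ then has the sensing matrix

$$(Ax)_l=\Phi_lU\tilde x_l,\qquad \tilde x_l=J^{-1/2}\sum_a\omega^{-la}x_a. \tag{1}$$

For QuadCS we use the circulant model with chips at the Nyquist rate:

$$\Phi_l=\alpha^{-1/2}\Psi\operatorname{diag}(p_l),\qquad \Psi_{j\tau}=n^{-1/2}e^{-2\pi\mathrm ij\tau/n},\quad 0\le j<m,\ \ 0\le\tau<n. \tag{2}$$

Here $p_l$ is the chipping sequence of pulse $l$. Binary chips give $\|A\|_F^2=N$.

### 2.2. Local Recovery

Two scenes $u$ and $c$ are *$W$-separated* if every nonzero line of $u$ is at distance at least $W\ge1$ from every nonzero line of $c$. We think of $u$ as ships and of $c$ as land, which may be dense.

**Definition 1.** A matrix $A$ is *$(k,W)$-local with constants $(\Lambda,\varepsilon)$* if

$$\|u\|\le\Lambda\|A(u+c)\|+\varepsilon\|c\| \tag{3}$$

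for all $W$-separated $u,c$ such that $u$ is $2k$-sparse. It is *exactly $(k,W)$-local* if $A(u+c)=0$ forces $u=0$ for all such pairs.

We call $\varepsilon$ the *leakage*. There are finitely many supports, so exact locality is equivalent to (3) with $\varepsilon=0$ and some finite $\Lambda$.

Condition (3) is what a decoder needs, even if it knows which lines contain land. Suppose that it recovers every $k$-sparse set of ships at distance at least $W$ from those lines, with error at most $\Lambda\|e\|+\varepsilon\|c\|$ under noise $e$. Write $u=u_1-u_2$ with $k$-sparse parts. The scenes $u_1+c/2$ and $u_2-c/2$, with noises $\mp A(u+c)/2$, give the same data, and (3) follows. Conversely, under (3), minimizing $\Lambda\|y-A(u'+c')\|+\varepsilon\|c'\|$ over admissible pairs gives error at most $2(\Lambda\|e\|+\varepsilon\|c\|)$.

A fixed sampler $\Phi_l=\Phi$ satisfies $\|Ax\|^2=\sum_a\|\Phi Ux_a\|^2$. It is thus exactly $(k,1)$-local if any $2k$ columns of $\Phi U$ are independent. For $m<n$ it never exceeds $2k=m$, at any distance. We therefore call $2k/m$ the *diversity gain* at distance $W$.

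## 3. Quadrature Compressive Sampling near a Coast

### 3.1. Independent Chipping Sequences

For a set $\mathcal L$ of lines, let $A_{\mathcal L}$ consist of the columns of $A$ on those lines.

**Theorem 1.** *Let $A$ be given by (1) and (2) with independent uniform $\pm1$ chips, and fix a set $\mathcal L$ of $\theta J$ lines. With probability at least $1-132\sqrt{\alpha\log(2M)/\theta}$,*

$$A_{\mathcal L}A_{\mathcal L}^*\succeq\frac{\theta}{2\alpha}I. \tag{4}$$

*On this event, every scene $u$ admits a scene $c$ supported on $\mathcal L$ with $A(u+c)=0$ and $\|c\|^2\le(2\alpha/\theta)\|Au\|^2$.*

**Proof.** See Appendix A.1. □

The squared column norms on each line sum to $n$, so each line has a cell $u$ with $\|Au\|\le\|u\|$. Let $\mathcal L$ be an interval covering half the scene. Then (4) rules out $(1,W)$-locality for every $W\le J/4$ and every leakage below $1/(2\sqrt\alpha)$.

The failure does not require adversarial land. Suppose that the land cells are independent circular Gaussians of variance $\sigma^2$ and that there is no noise. By (4), the Kullback–Leibler divergence between the data with and without $u$ is at most $2\alpha\|Au\|^2/(\theta\sigma^2)$. A ship can thus be much brighter than a land cell and still be undetectable.

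A fixed sampler whose columns are pairwise independent recovers the same ship exactly. The ranking of the two designs in [1] is therefore reversed for the error on the sea.

### 3.2. Arbitrary Binary Chipping Sequences

One might hope to restore locality by coordinating the sequences across pulses. With one mixer and zero leakage, this cannot preserve any gain.

**Theorem 2.** *Let $A$ be given by (1) and (2) with any $p_l\in\{\pm1\}^n$. Suppose that $\alpha\le1/2$ and $W\le J/16$. If $A$ is exactly $(k,W)$-local, then $2k\le m$.*

**Proof.** See Appendix A.2. □

The obstruction comes from the identity $p_l(\tau)^2=1$. Section 5 shows that it disappears with multilevel chips, or with two binary mixers and a small leakage.

## 4. Kraft Inequality Analysis

### 4.1. A Bound for Every Sampler

For integers $k_0,\dots,k_R\ge0$, define

$$K=\sum_{r=0}^{R-1}k_r2^{-r}+2k_R2^{-R}. \tag{5}$$

This is $\sum_{r\ge0}k_r2^{-r}$ with $k_r=k_R$ for $r>R$.

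**Theorem 3.** *Let $A$ be any $M\times N$ matrix with $\|A\|_F^2\le N$, and let $3\cdot2^R<J$. Suppose that $A$ is $(k_r,2^r)$-local with constants $(\Lambda,\varepsilon)$, $\varepsilon>0$, for $r=0,\dots,R$. Put*

$$\lambda=\frac{\log\big(1+\Lambda^2/(\alpha\varepsilon^2)\big)}{\log\big(1+1/(2\varepsilon^2)\big)},\qquad \mu=\frac{\lambda m}{1-3\cdot2^R/J}.$$

*If $\mu<n/3$, then*

$$K\le\frac{\mu}{1-\mu/n}. \tag{6}$$

*For exactly local matrices, the same statement holds with $\lambda=1$ and without the normalization.*

**Proof.** See Appendix A.3. □

Since $1+t^2\le(1+t/2)^3$ for $t\ge0$, we have $\lambda\le3$ whenever $\varepsilon\le\sqrt\alpha/\Lambda$. The bound thus survives noise and a moderate leakage.

For exact locality, with small $\alpha$ and $2^R/J$, it reads $K\le(1+o(1))m$. This has the form of Kraft's condition for a prefix code with $k_r$ words of length $r$. The distances compete for one budget: a sampler that spends it all at one distance has nothing left for shorter ones.

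### 4.2. A Sampler That Attains the Bound

Locality at distance $W$ implies locality at larger distances, so we may assume that $k_r$ is nondecreasing.

**Theorem 4.** *Let $0\le k_0\le\dots\le k_R$, $2^R\le J$ and $K+R+1\le m$. There are explicit $m\times n$ matrices $\Phi_l$ for which the matrix (1) is exactly $(k_r,2^r)$-local for every $r\le R$.*

**Proof.** See Appendix A.4. □

The sampler can be decoded by Prony's method. We make no claim about its conditioning.

**Corollary 1.** *Suppose that a sampler has gain at least $\gamma W$ at each distance $W=1,2,4,\dots,2^R$. Under the hypotheses of Theorem 3,*

$$\gamma\le\frac{2}{R+2}\cdot\frac{\mu/m}{1-\mu/n}.$$

*If $m>R+3$ and $2^R\le J$, an exactly local sampler of the form (1) attains*

$$\gamma=\frac{2}{R+2}\Big(1-\frac{R+3}{m}\Big).$$

For the first claim, $2k_r\ge\gamma m2^r$ gives $K\ge\gamma m(R+2)/2$. For the second, $k_r=\lceil\gamma m2^{r-1}\rceil$ gives $K\le m-R-1$.

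Now let $J\to\infty$ with $\alpha\to0$, $m/\log J\to\infty$, $2^R=o(J)$ and $R\sim\log_2J$. The optimal simultaneous gain with exact locality is then

$$(2+o(1))\,\frac{W}{\log_2J}.$$

A sampler tuned to a single distance attains $(1+o(1))W$. Not knowing where the ships lie relative to the coast thus costs a factor $\tfrac12\log_2J$.

## 5. Stable Sparse Imaging with QuadCS Measurements

We now return to the hardware of [1] and change the chips more slowly. Let $x_{b,W}$ be the restriction of $x$ to the lines at distance less than $W$ from line $b$.

**Theorem 5.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\alpha\le1/2$, $1\le G\le J$ and $1\le k\le c_0\xi mG/\log^4N$. Let $q_0,\dots,q_{G-1}$ be independent and uniform in $\{\pm1\}^n$. Each of (a) and (b) holds with probability at least $1-N^{-2}$.*

*(a) One mixer with the complex chips $p_l=G^{-1/2}\sum_{j<G}\omega^{lj}q_j$ is $(k,G)$-local with constants $(\sqrt2,0)$.*

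*(b) Let $G$ be even and let $T=J/G$ be an integer. Use two mixers with $m$ samples per pulse each, and let $q_g$ drive mixer $g\bmod2$ during pulses $gT,\dots,(g+2)T-1$. For every $1\le W<J/2$, this sampler is $(k,W)$-local with constants $(\sqrt2,\varepsilon)$, where*

$$\varepsilon=\sqrt{8J/\alpha}\;e^{-\pi W/(2G)},$$

*provided that $\varepsilon\le1$. Moreover, for every scene $x$, every line $b$ and all noise with $\|e\|\le\eta$, filtering across pulses followed by basis pursuit gives an estimate with*

$$\|x_b-x_b^\#\|\le C_0\,\frac{\sigma_k(x_{b,W})_1+e^{-\pi W/G}\|x\|_1}{\sqrt k}+C_0\eta. \tag{7}$$

**Proof.** See Appendix A.5. □

The estimate (7) needs no map of the coast. It requires sparsity only near the line being imaged, and the rest of the scene enters with an exponentially small weight. In hardware, each shift register simply keeps its seed for $2T$ pulses.

**Corollary 2.** *Let $J\ge4$ be a power of two, $m\ge2\log_2J$ and $\alpha\le1/2$. Use the mixer pairs of Theorem 5(b) for $G=2,4,\dots,J$, with $\lfloor m/(2\log_2J)\rfloor$ samples per mixer and pulse. With probability at least $1-1/N$, this bank is $(k,W)$-local with constants $(\sqrt2,N^{-2})$ for all $1\le W<J/2$ simultaneously, where*

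$$k=\lfloor c_1\xi mW/\log^6N\rfloor$$

*and $c_1>0$ is absolute.*

Indeed, adding rows preserves (3). For $W\ge4\log N$, use the largest available $G\le W/(2\log N)$. Its leakage is at most $\sqrt{8N}\,N^{-\pi}\le N^{-2}$. For smaller $W$, use one mixer of the pair $G=2$. It has fixed chips, so it is covered by (a) with $G=1$. A union bound completes the proof.

After the bank is scaled to $\|A\|_F^2=N$, its constants give $\lambda\le3$. For $\alpha<1/18$, Corollary 1 shows that no linear sampler with these constants exceeds $k=O(mW/\log J)$ at all distances. The bank is thus optimal up to a polylogarithmic factor when $\xi$ is constant.

## 6. Conclusions

The diversity gain of independent measurements is paid for with locality in azimuth. We showed that the attainable target counts at all distances from land are described asymptotically by one Kraft inequality. We also showed that one binary mixer cannot combine a gain with zero leakage at distances up to $J/16$, whereas a bank of mixers with different holding times comes close to the general limit with small leakage.

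The constant in (6) is shown to be sharp only for noiseless recovery, and the stable constructions lose logarithmic factors. The constructions do not cover range migration, and we report no simulations. It remains open whether binary chips must have the exponential relation between leakage and $W/G$ found in Theorem 5(b).

## Appendix A

We use the matrix Khintchine inequality [16, Theorem 4.1.1]. For fixed $d_1\times d_2$ matrices $X_i$ and independent uniform signs $s_i$,

$$\mathbb E\Big\|\sum_is_iX_i\Big\|\le\sqrt{2\log(d_1+d_2)}\;\max\Big\{\Big\|\sum_iX_iX_i^*\Big\|,\Big\|\sum_iX_i^*X_i\Big\|\Big\}^{1/2}. \tag{A1}$$

### Appendix A.1

Define $\Pi_{ll'}=J^{-1}\sum_{a\in\mathcal L}\omega^{-(l-l')a}$. This is an orthogonal projection with constant diagonal $\theta$. Put $\Gamma=(\Pi-\theta I)\otimes I_n$ and $\widehat\Psi=I_J\otimes\Psi$, and let $P$ be the diagonal matrix of all $N$ chips. Since $UU^*=I$ and $\widehat\Psi\widehat\Psi^*=I$,

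$$Z:=\alpha A_{\mathcal L}A_{\mathcal L}^*-\theta I=\widehat\Psi P\Gamma P\widehat\Psi^*.$$

The matrix $\Gamma$ has zero diagonal. Decoupling [15, Theorem 8.11] therefore gives

$$z:=\mathbb E\|Z\|\le4\,\mathbb E\|\widehat\Psi PB\|,\qquad B=\Gamma P'\widehat\Psi^*,$$

where $P'$ is an independent copy of $P$.

Let $\psi_i$ be the columns of $\widehat\Psi$ and $b_i^*$ the rows of $B$. We have $\|\psi_i\|^2=\alpha$. Each $b_i$ combines columns $\psi_{i'}$ that belong to different pulses, and these are orthogonal. Hence $\|b_i\|^2=\alpha\theta(1-\theta)$.

Put $\kappa=\alpha\log(2M)$. Applying (A1) to $X_i=\psi_ib_i^*$, conditionally on $P'$, gives

$$z\le4\sqrt{2\kappa}\,\big(\sqrt\theta+\mathbb E\|B\|\big).$$

Next, $\|B\|\le\theta+\|(\Pi\otimes I)P'\widehat\Psi^*\|$. The square of the last norm is distributed as $\|Z+\theta I\|$, so $\mathbb E\|B\|\le2\sqrt\theta+\sqrt z$. It follows that

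$$z\le12\sqrt{2\kappa\theta}+4\sqrt{2\kappa z}\le12\sqrt{2\kappa\theta}+16\kappa+z/2.$$

We may assume $\kappa\le\theta$, since otherwise the claim is empty. Then $z\le66\sqrt{\kappa\theta}$, and Markov's inequality gives $\|Z\|\le\theta/2$ with the stated probability. This proves (4). Finally, take $c=-A_{\mathcal L}^*(A_{\mathcal L}A_{\mathcal L}^*)^{-1}Au$. □

### Appendix A.2

Put $v_\tau=e^{-2\pi\mathrm i\tau/n}$. Let $\mathcal C_d$ be the space of vectors $(\zeta(v_\tau))_\tau$, where $\zeta$ is a polynomial of degree less than $d$. The row space of $\Phi_l$ is $\operatorname{diag}(p_l)\,\mathcal C_m$. Let $\mathcal L$ be the set of lines at distance at least $W$ from line $0$.

Every linear functional of the data has the form $x\mapsto\sum_lf_l^TU\tilde x_l$ with $f_l\in\operatorname{diag}(p_l)\,\mathcal C_m$. It vanishes on all scenes supported on $\mathcal L$ exactly when

$$f_l=\sum_{|a|<W}\omega^{la}\phi_a$$

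for some vectors $\phi_a$. Its value on a scene supported on line $0$ is then $\sqrt J\,\phi_0^TUx_0$. We claim that

$$\phi_0\in\operatorname{diag}(s)\,\mathcal C_m\quad\text{for some }s\in\{\pm1\}^n. \tag{A2}$$

First, we show that (A2) implies the theorem. The possible vectors $\phi_0$ form a linear space. By (A2), this space is covered by finitely many subspaces of dimension $m$, so its dimension is at most $m$. Hence some nonzero $(m+1)$-sparse $u$ on line $0$ is annihilated by all the above functionals. This means that $Au$ lies in the range of $A_{\mathcal L}$. Exact locality then forces $2k\le m$.

Next, we prove (A2). Let $f(z)=\sum_a\phi_az^{a+W-1}$, which we may assume to be nonzero. Its coordinates $f_\tau$ have degree at most $2W-2$, and $f(\omega^l)\in\operatorname{diag}(p_l)\,\mathcal C_m$.

Because $p_l(\tau)^2=1$, the vector $(f_\tau(z)^2)_\tau$ lies in $\mathcal C_{2m-1}$ at all $J$ points $z=\omega^l$. Its degree in $z$ is less than $J$, so all its coefficients lie in $\mathcal C_{2m-1}$. There is thus a nonzero polynomial $F(v,z)$ with

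$$F(v_\tau,z)=f_\tau(z)^2\ \text{ for all }\tau,\qquad\deg_vF\le2m-2,\qquad\deg_zF\le4W-4.$$

For each $l$, the polynomial $F(\cdot,\omega^l)$ agrees at all $n$ nodes with the square of a polynomial of degree less than $m$. Since $n>2m-2$, it equals that square.

Write $F=S^2Q$ with $Q$ squarefree in $\mathbb C[v,z]$, and put $d=\deg_vQ$ and $d'=\deg_zQ$. The polynomial $S(\cdot,\omega^l)$ vanishes identically for at most $\deg_zS$ values of $l$. For every other $l$, we have $Q(\cdot,\omega^l)=h_l^2$ for some polynomial $h_l$.

Suppose that $d\ge1$, and consider the Sylvester map

$$(X,Y)\mapsto XQ+Y\,\partial_vQ,\qquad\deg_vX\le d-2,\quad\deg_vY\le d-1.$$

Its matrix has order $2d-1$. Its determinant is a polynomial in $z$ of degree at most $(2d-1)d'$, and it is nonzero because $Q$ is squarefree.

At a point where $Q=h_l^2$, every element of the image is $h_l$ times a polynomial of degree at most $d-2+\deg h_l$. Since $\deg h_l\le d/2$, the corank there is at least $d/2$. The same holds if $h_l=0$. A determinant vanishes to an order at least equal to the corank, so there are at most $4d'$ such points. We obtain

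$$J\le4d'+\deg_zS\le4\deg_zF<16W,$$

which contradicts $W\le J/16$.

Thus $Q$ depends only on $z$. Choose $\tau$ with $f_\tau\ne0$. The identity $f_\tau^2=S(v_\tau,z)^2Q(z)$ shows that the squarefree polynomial $Q$ is a square, and hence a constant. Absorbing it into $S$ gives $f_\tau(z)=s_\tau S(v_\tau,z)$ for every $\tau$, with $s_\tau=\pm1$ and $\deg_vS<m$. Taking the coefficient of $z^{W-1}$ proves (A2). □

### Appendix A.3

Put $B=I+(\Lambda/\varepsilon)^2A^*A$ and $\beta=\log(1+1/(2\varepsilon^2))$. For a set $S$ of cells, let $g(S)=\log\det B_{S,S}$, with $g(\emptyset)=0$. We identify a set of lines with its set of cells.

The function $g$ is nondecreasing, because every Schur complement of a principal submatrix of $B$ dominates the identity. It is submodular by the Hadamard–Fischer–Koteljanskii inequality [17, Section 7.8]:

$$g(S\cup S')+g(S\cap S')\le g(S)+g(S').$$

For a set $I$ of lines, define

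$$h(I)=\frac{g(\mathbb Z_J)-g(\mathbb Z_J\setminus I)}{\beta}.$$

Then $h$ is nondecreasing and supermodular, and $h(\emptyset)=0$. Up to scaling, it is the information that noisy data carry about the lines $I$ of a Gaussian scene. Concavity of the logarithm, applied to the $M$ eigenvalues of $AA^*$, gives $h(\mathbb Z_J)\le\lambda M$.

First, we average over intervals. Let $H(\ell)$ be the mean of $h$ over the $J$ cyclic intervals of length $\ell$. Supermodularity, applied to an interval and its translate by one line, shows that $H$ is convex. It is also nondecreasing, with $H(0)=0$. Hence

$$H(\ell)-H(\ell-1)\le\frac{H(J)}{J-\ell+1}\le\mu\qquad(1\le\ell\le3\cdot2^R). \tag{A3}$$

Next, we use locality at one distance. Fix $W=2^r$, $k=k_r$ and an integer $1\le d\le W$. Let $I$ be the union of three consecutive intervals $I_-,P,I_+$ of lengths $W-1,\,d,\,W-1$, and let $\mathcal L$ be its complement. Choose a set $S$ of $\min(2k,nd)$ cells in $P$.

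The difference $g(\mathcal L\cup S)-g(\mathcal L)$ is the log-determinant of a Schur complement. At a vector $u$ supported on $S$, the quadratic form of this complement equals

$$\min_{\operatorname{supp}c\subset\mathcal L}\Big(\|u\|^2+\|c\|^2+\frac{\Lambda^2}{\varepsilon^2}\|A(u+c)\|^2\Big)\ge\Big(1+\frac1{2\varepsilon^2}\Big)\|u\|^2,$$

where the inequality follows by squaring (3). Therefore

$$|S|\le\frac{g(\mathcal L\cup P)-g(\mathcal L)}{\beta}=h(I)-h(I_-\cup I_+)\le h(I)-h(I_-)-h(I_+).$$

Averaging over translates gives

$$\min(2k,nd)\le H(d+2W-2)-2H(W-1). \tag{A4}$$

For $d=W$, the right side is at most $3W\mu<nW$. Hence $2k<nW$, and we may choose $d=\max(1,\lceil2k/n\rceil)$. Since $d-1\le2k/n$, (A3) and (A4) yield

$$2k\,(1-\mu/n)\le H(2W-1)-2H(W-1). \tag{A5}$$

Finally, we sum over distances. Put $t_r=2^{-r}H(2^r-1)$, so that $t_0=0$. For $r<R$, dividing (A5) by $2^{r+1}$ gives

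$$(1-\mu/n)\,k_r2^{-r}\le t_{r+1}-t_r.$$

For $r=R$, we combine (A5) with $H(2W-1)\le H(W-1)+W\mu$ to get

$$(1-\mu/n)\,2k_R2^{-R}\le\mu-t_R.$$

The sum telescopes to (6).

If $A$ is exactly local, rescale it so that $\|A\|_F^2\le N$. Then (3) holds with one finite $\Lambda$ for all $\varepsilon>0$, and $\lambda\to1$ as $\varepsilon\to0$. □

### Appendix A.4

**Lemma A1.** *Suppose that a row of $\Phi_l$ is a polynomial in $\omega^l$ of degree less than $W$. Then its output sequences for two $W$-separated scenes have discrete Fourier transforms in $l$ with disjoint supports.*

**Proof.** Write the corresponding row of $\Phi_lU$ as $\sum_{j<W}\omega^{lj}\phi_j^T$. Its output is

$$J^{-1/2}\sum_b\omega^{-lb}\sum_{j<W}\phi_j^Tx_{b+j}.$$

No interval of $W$ consecutive lines meets both scenes. □

We now construct the sampler. Put $k_{-1}=0$. For each $r$, take $\lceil2(k_r-k_{r-1})2^{-r}\rceil$ rows and assign them the *span* $2^r$. Summation by parts gives $\sum_r2(k_r-k_{r-1})2^{-r}=K$, so at most $K+R+1\le m$ rows are used. Any remaining rows are zero.

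Order the rows by increasing span $\nu_i$. Assign to them consecutive blocks $F_1,F_2,\dots$ of integers, starting at $0$, with $|F_i|=\nu_i$. The rows of span at most $2^r$ then cover $\{0,\dots,2k_r-1\}$.

For each range cell $0\le t<n$, let $\varphi_{i,t}$ be the polynomial of degree less than $\nu_i$ with

$$\varphi_{i,t}(\omega^f)=e^{-2\pi\mathrm ift/N}\qquad(f\in F_i).$$

The nodes are distinct because $\nu_i\le J$. Define $\Phi_l$ by $(\Phi_lU)_{it}=\varphi_{i,t}(\omega^l)$.

Let $u,c$ be $2^r$-separated, with $u$ being $2k_r$-sparse and $A(u+c)=0$. By Lemma A1, every row of span at most $2^r$ gives zero output on $u$ alone. Reading row $i$ at pulse $f\bmod J$, for each $f\in F_i$, gives

$$\sum_{a=0}^{J-1}\sum_{t=0}^{n-1}u_a(t)\,e^{-2\pi\mathrm if(na+t)/N}=0\qquad(0\le f<2k_r).$$

This is a Vandermonde system with at most $2k_r$ distinct nodes, so $u=0$. □

### Appendix A.5

The following lemma is the standard application of [3]. We include the estimates for completeness.

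**Lemma A2.** *Let $V_1,\dots,V_N$ be matrices of a common size, at most $N\times N$. Suppose that they are orthonormal in the Frobenius inner product and that $\|V_i\|\le v$. Let $q$ be a uniform sign vector. If $sv^2\log^4N$ is at most a small absolute constant, then the matrix with columns $V_iq$ has $\delta_s\le1/3$ with probability at least $1-N^{-2}$.*

**Proof.** Consider the set of matrices $\sum_ix_iV_i$, where $x$ is an $s$-sparse unit vector. Its Frobenius radius is $1$, and its operator-norm radius is $d\le v\sqrt s$. Let $\gamma_2$ be its Talagrand functional in the operator norm. By [3, Theorem 3.1], there are absolute constants $C,c>0$ such that

$$\mathbb P\big(\delta_s\ge C(\gamma_2^2+\gamma_2+d)+t\big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{d^2(\gamma_2+1)^2},\frac t{d^2}\Big\}\Big).$$

The set lies in the convex hull of the matrices $\pm\sqrt{2s}\,V_i$ and $\pm\mathrm i\sqrt{2s}\,V_i$. Maurey's empirical method and (A1) bound its log-covering number at radius $\rho$ by $Csv^2\rho^{-2}\log^2N$. Counting supports gives the second bound $Cs\log(N(1+v\sqrt s/\rho))$.

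Use the first bound for $\rho\ge v$ and the second for $\rho<v$. Dudley's integral gives $\gamma_2\le Cv\sqrt s\log^2N$. Taking $t=1/6$ proves the lemma. □

First, we obtain the RIP. In case (a), let $\widetilde A=A$. In case (b), put $B_g=\{gT,\dots,(g+1)T-1\}$, and let $\widetilde A$ be the one-mixer matrix that uses $q_g$ for the pulses in $B_g$.

In both cases, the column of $\widetilde A$ for range cell $t$ on line $a$ is $Vq$, where $q$ stacks the vectors $q_g$ and

$$V=E\otimes\alpha^{-1/2}\Psi\operatorname{diag}(Ue_t).$$

Here $E_{lg}=(JG)^{-1/2}\omega^{l(g-a)}$ in case (a), and $E_{lg}=J^{-1/2}\omega^{-la}\mathbf 1[l\in B_g]$ in case (b). Both matrices have orthogonal columns of norm $G^{-1/2}$. Hence $\|V\|^2\le1/(\xi mG)$.

The matrices $V$ are orthonormal, since $\mathbb E\,\Phi_l^*\Phi_l=I$ implies $\mathbb E\,\widetilde A^*\widetilde A=I$. Lemma A2 gives $\delta_{2k}(\widetilde A)\le1/3$ with the stated probability. We work on this event.

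In case (a), Lemma A1 gives $\|A(u+c)\|\ge\|Au\|\ge\sqrt{2/3}\,\|u\|$. This proves (a).

Next, we show that the sampler in (b) commutes with tapers. Let $\psi(a)=\sum_{j=0}^Tw_j\omega^{-ja}$ and $\psi_b(a)=\psi(a-b)$. Write $\psi_bx$ for the scene with lines $\psi_b(a)x_a$. Let $y^{(g)}$ be the part of the data recorded with $q_g$, and define

$$(\mathcal F_by)_l=\sum_{j=0}^Tw_j\omega^{jb}\,y^{(g)}_{l+j}\qquad(l\in B_g).$$

All pulses in this sum were recorded with $q_g$. Together with (1), this gives

$$\mathcal F_bAx=\widetilde A(\psi_bx). \tag{A6}$$

For each $g$, the map $\mathcal F_b$ is a submatrix of a circulant whose eigenvalues are values of $\psi$. Parseval's identity in $b$ also applies, because $T<J$. With $\|\psi\|^2=\sum_a|\psi(a)|^2=J\sum_j|w_j|^2$, we obtain

$$\|\mathcal F_b\|\le\max_a|\psi(a)|,\qquad\sum_b\|\mathcal F_by\|^2\le\|\psi\|^2\|y\|^2. \tag{A7}$$

For $0<\Delta<J/2$, choose the Dolph–Chebyshev taper

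$$\psi(a)=e^{-\pi\mathrm iTa/J}\,\frac{C_T\big(\cos(\pi a/J)/\cos(\pi\Delta/J)\big)}{C_T\big(1/\cos(\pi\Delta/J)\big)},$$

where $C_T$ is the Chebyshev polynomial of degree $T$. It has the required form, with $\psi(0)=1$ and $|\psi|\le1$. Since $\operatorname{arcosh}(1/\cos\varphi)\ge\varphi$,

$$|\psi(a)|\le2e^{-\pi\Delta/G}\qquad(\Delta\le|a|\le J/2). \tag{A8}$$

To prove (7), take $\Delta=W$ and minimize $\|x'\|_1$ subject to $\|\widetilde Ax'-\mathcal F_by\|\le\eta$. By (A6) and (A7), the scene $\psi_bx$ is feasible. Since $\delta_{2k}(\widetilde A)\le1/3$, the minimizer is within $C\sigma_k(\psi_bx)_1/\sqrt k+C\eta$ of $\psi_bx$ [15, Theorem 6.12]. Line $b$ of $\psi_bx$ is $x_b$, and (A8) gives

$$\sigma_k(\psi_bx)_1\le\sigma_k(x_{b,W})_1+2e^{-\pi W/G}\|x\|_1.$$

This proves (7).

Finally, we prove locality. Take $\Delta=W/2$ and put $\rho=4Je^{-\pi W/G}$. Then $\varepsilon^2=2\rho/\alpha$, so $\rho\le1/4$. Let $u,c$ be $W$-separated, with $u$ being $2k$-sparse. Let $\mathcal B$ be the set of lines at distance less than $W/2$ from a nonzero line of $u$. By (A8) and $\|\psi\|\ge1$,

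$$\sum_{b\in\mathcal B}\|\psi_bu\|^2\ge\tfrac34\|\psi\|^2\|u\|^2,\qquad\sum_{b\in\mathcal B}\|\psi_bc\|^2\le\rho\|c\|^2.$$

By (A6), $\widetilde A(\psi_bu)=\mathcal F_bA(u+c)-\widetilde A(\psi_bc)$. Take the $\ell_2$ norm over $b\in\mathcal B$, and use the RIP, (A7) and $\|\widetilde A\|=\alpha^{-1/2}$. This gives

$$\frac{\|\psi\|\,\|u\|}{\sqrt2}\le\|\psi\|\,\|A(u+c)\|+\sqrt{\rho/\alpha}\,\|c\|.$$

Dividing by $\|\psi\|\ge1$ yields (3) with constants $(\sqrt2,\varepsilon)$. □
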